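# Neuron-Wise Empirical Bayes Secretly Finds the Smallest Network

Claude

*Autonomous unpublished manuscript*

## Abstract

When the marginal likelihood of a neural network is maximized over all priors, every distribution on the maximum-likelihood solutions is optimal. This includes deep ensembles, and no solution is preferred to another. The priors used in practice, however, draw neurons independently from a common distribution. We ask what empirical Bayes selects when this distribution is learned without restriction. For noiseless labels and a Poisson number of neurons, we answer the question for every activation function and every dataset the network can fit: $(i)$ the maximal log marginal likelihood is exactly $-k$, where $k$ is the least number of neurons needed to fit the data; and $(ii)$ every optimal prior resamples the neurons of a *single* smallest network, and its posterior returns that network, up to changes of individual neurons that the training inputs cannot detect. The same selection holds at every sufficiently large fixed width, whereas Gaussian noise replaces the neuron count by an $\ell_1$ norm. The main tool is a sharp anti-concentration inequality: a compound Poisson vector equals a given point, with jumps spanning at least $r$ dimensions, with probability at most $e^{-r}$.

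## 1 Introduction

Deep ensembles (Lakshminarayanan et al., 2017) average several networks that fit the training data equally well. Loaiza-Ganem et al. (2025) showed that this is a form of empirical Bayes: if the prior may be any distribution on the parameters, the marginal likelihood is maximized exactly by the priors supported on maximum-likelihood solutions. They note that this gives no way of choosing among those solutions, and suggest that a restricted family of priors might quantify uncertainty better.

One restriction is particularly natural. Empirical Bayes was designed for many exchangeable units whose common distribution is unknown (Robbins, 1956). A hidden layer consists of such units, and the usual priors for Bayesian neural networks (BNNs) already treat them as i.i.d. (Neal, 1996). We therefore ask: *if the prior is arbitrarily flexible for one neuron, but neurons are drawn independently, which networks does empirical Bayes select, and does it still produce an ensemble?*

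The difficulty is that independent neurons can recombine. A prior that pools the neurons of several networks makes each of these networks less likely, but it may generate exponentially many others that also fit the data. We show that this gain never compensates for the loss. Every linearly independent neuron costs at least one nat of marginal likelihood, and the optimum is attained only by committing to one network of minimum width.

**What this paper does and does not show.** Our results describe global maximizers of the marginal likelihood; we do not give an algorithm for finding them. The main theorem is complete for noiseless labels and Poisson width. At a fixed width $N$, we determine the optimum when $N=k$ and when $N$ is large in terms of $k$. For the remaining widths we determine the optimal log marginal likelihood only to within $\frac12\log N$.

## 2 Background

We consider a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ with real labels and write $y=(y_1,\dots,y_n)$. Logarithms are natural, $H$ is Shannon entropy, and $\|\cdot\|$ is the Euclidean norm.

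### 2.1 Empirical Bayes and Deep Ensembles

Given a likelihood $p(\mathcal D\mid\theta)$ and a family of priors $\Pi$, empirical Bayes maximizes the marginal likelihood
$$p_\pi(\mathcal D)=\mathbb E_{\theta\sim\pi}[p(\mathcal D\mid\theta)]$$
over $\pi\in\Pi$. Let $\Theta^*$ be the set of likelihood maximizers. When $\Pi$ contains all distributions, the optimal priors are those concentrated on $\Theta^*$, and each equals its own posterior (Loaiza-Ganem et al., 2025). A deep ensemble corresponds to the uniform distribution on finitely many points of $\Theta^*$.

### 2.2 Networks as Sums of Vectors

A *neuron* is a pair $\omega=(a,w)$ consisting of an output weight $a\in\mathbb R$ and inner parameters $w$. A network $\theta=(\omega_1,\dots,\omega_N)$ of width $N$ computes
$$f_\theta(x)=\sum_{j=1}^N a_j\,\varphi(x;w_j).$$
The function $\varphi$ need only be measurable. It may be a ReLU unit, a fixed feature, or an entire subnetwork.

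The *output vector* of a neuron is $v(\omega)=\big(a\,\varphi(x_i;w)\big)_{i=1}^n$. The set $\mathcal C\subset\mathbb R^n$ of all output vectors is closed under multiplication by scalars. We write
$$Z(\theta)=\sum_j v(\omega_j),\qquad R(\theta)=\dim\operatorname{span}\{v(\omega_1),\dots,v(\omega_N)\}.$$
A network is an *interpolant* if $Z(\theta)=y$. We denote the minimum width of an interpolant by $k$, and call an interpolant of width $k$ *smallest*.

### 2.3 Neuron-Wise Priors

Let $\Lambda$ be a finite measure on neurons, with total mass $|\Lambda|$. The *Poisson prior* $\pi_\Lambda$ draws a width $N\sim\mathrm{Poisson}(|\Lambda|)$ and then draws $N$ neurons independently from $\Lambda/|\Lambda|$. Learning $\Lambda$ thus means learning both the neuron distribution and the expected width. Under $\pi_\Lambda$, the output vectors form a Poisson process whose intensity is the image of $\Lambda$ under $v$. A *fixed-width prior* instead draws a prescribed number of i.i.d. neurons.

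## 3 How Neuron-Wise Empirical Bayes Selects a Single Smallest Network

We begin with an entropy inequality that limits how much recombination is possible. We turn it into a bound for Poisson sums, and then state our assumptions and main result.

### 3.1 Each Independent Neuron Costs One Nat

Define
$$T(x)=\frac{1-x}{x}\log\frac1{1-x},\qquad T(0)=1,\quad T(1)=0.$$
This function is continuous on $[0,1]$. It satisfies $T(x)=1-x/2+O(x^2)$ near $0$, and $(xT(x))''=-1/(1-x)$ on $(0,1)$.

**Lemma 1.** *Let $v_1,\dots,v_m,y\in\mathbb R^n$, with repetitions allowed. Let $S$ be a random subset of $\{1,\dots,m\}$ such that $\sum_{i\in S}v_i=y$ always. For each value of $S$, let $B(S)\subset S$ index linearly independent vectors. Put $\alpha_i=\mathbb P(i\in S)$ and $\beta_i=\mathbb P(i\in S\setminus B(S))$. Then*
$$H(S)\le\sum_i\alpha_i\log\frac1{\alpha_i}+\sum_i\beta_i\,T(\alpha_i).\tag{1}$$

*Proof.* Fix the family of possible values of $S$, the map $B$, and $\eta\in(0,1)$. For a distribution $q$ on this family, let
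$$F(q)=(1-\eta)H(q)-\sum_i\alpha_i\log\frac1{\alpha_i}-\sum_i\beta_iT(\alpha_i),$$
with $\alpha_i$ and $\beta_i$ computed under $q$. The function $F$ is continuous and vanishes at point masses. It suffices to show that every maximizer is a point mass, and then let $\eta\to0$.

Suppose a maximizer $q$ is not a point mass. Let $A=\{i:0<\alpha_i<1\}$ and $\xi_i=\mathbf 1\{i\in S\}-\alpha_i$. Let $f_1,\dots,f_D$ be an orthonormal basis of the span of $\{\xi_i\}_{i\in A}$ in $L^2(q)$, so that $D\ge1$. Since $\sum_{i\in A}\xi_iv_i=0$ almost surely,
$$D\le|A|-\operatorname{rank}\{v_i\}_{i\in A}\le|A|-\mathbb E_q|B(S)\cap A|=\sum_{i\in A}(1-\alpha_i+\beta_i).\tag{2}$$

Each $f_d$ has mean zero, so $(1+tf_d)q$ is a distribution for small $|t|$. For a function $\Phi$ of $q$, set
$$\mathcal L\Phi=\sum_{d=1}^D\frac{d^2}{dt^2}\Phi\big((1+tf_d)q\big)\Big|_{t=0}.$$
Then $\mathcal LH=-\sum_d\mathbb E_qf_d^2=-D$. The terms of $F$ with $i\notin A$ remain zero along these perturbations.

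For $i\in A$, both $\alpha_i$ and $\beta_i$ are affine in $t$, with slopes
$$\dot\alpha_{i,d}=\mathbb E_q[\xi_if_d],\qquad \dot\beta_{i,d}=\mathbb E_q[\mathbf 1\{i\in S\setminus B(S)\}f_d].$$
Because $\xi_i$ lies in the span of the $f_d$, Parseval's identity gives
$$\sum_d\dot\alpha_{i,d}^2=\alpha_i(1-\alpha_i),\qquad\sum_d\dot\alpha_{i,d}\dot\beta_{i,d}=\mathbb E_q[\xi_i\mathbf 1\{i\in S\setminus B(S)\}]=\beta_i(1-\alpha_i).$$
It follows that $\mathcal L\big(\alpha_i\log\frac1{\alpha_i}\big)=-(1-\alpha_i)$ and
$$\mathcal L\big(\beta_iT(\alpha_i)\big)=\beta_i(1-\alpha_i)\big(2T'(\alpha_i)+\alpha_iT''(\alpha_i)\big)=-\beta_i.$$
Together with (2), this yields
$$\mathcal LF=-(1-\eta)D+\sum_{i\in A}(1-\alpha_i+\beta_i)\ge\eta D>0,$$
which is impossible at a maximizer. ∎

A Poisson prior can draw the same neuron several times, so we need a version with multiplicities. Let $P_\lambda$ be the law of independent Poisson counts $K=(K_1,\dots,K_m)$ with means $\lambda_i>0$, and let $R(K)$ be the rank of $\{v_i:K_i>0\}$. A *basis rule* assigns to each $K$ a set $B(K)\subset\{i:K_i>0\}$ indexing $R(K)$ linearly independent vectors.

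**Lemma 2.** *Let $q$ be a finitely supported distribution on counts satisfying $\sum_iK_iv_i=y$. Fix a basis rule, and put $\alpha_i=\mathbb E_qK_i$ and $\mu_i=q(i\in B(K))$. For any positive integers $L_i$ with $K_i\le L_i$ almost surely,*
$$\mathbb{KL}(q\,\Vert\,P_\lambda)\ge\mathbb E_qR+\sum_i\Big[(\alpha_i-\mu_i)\big(1-T(\alpha_i/L_i)\big)+\mathbb E_q\sum_{0\le j<K_i}\log(1-j/L_i)\Big].\tag{3}$$
*In particular, $\mathbb{KL}(q\,\Vert\,P_\lambda)\ge\mathbb E_qR$.*

*Proof.* Make $L_i$ copies of $v_i$. Given $K\sim q$, form $S$ by choosing $K_i$ of these copies uniformly, independently for each $i$. Let $B(S)$ consist of the first chosen copy of each $i\in B(K)$.

Every copy of $v_i$ belongs to $S$ with probability $\alpha_i/L_i$, and the expected number of its copies in $S\setminus B(S)$ is $\alpha_i-\mu_i$. Lemma 1 therefore gives
$$H(q)+\sum_i\mathbb E_q\log\binom{L_i}{K_i}\le\sum_i\alpha_i\log\frac{L_i}{\alpha_i}+\sum_i(\alpha_i-\mu_i)T(\alpha_i/L_i).$$
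On the other hand, minimizing over $\lambda$ gives
$$\mathbb{KL}(q\,\Vert\,P_\lambda)\ge-H(q)+\sum_i\big(\alpha_i-\alpha_i\log\alpha_i+\mathbb E_q\log K_i!\big).$$
We obtain (3) by combining these inequalities with $\sum_i\mu_i=\mathbb E_qR$ and
$$\log\binom LK=K\log L-\log K!+\sum_{0\le j<K}\log(1-j/L).$$
The last claim follows by letting every $L_i\to\infty$. ∎

The last claim gives the inequality below. The correction terms in (3) will identify its equality cases.

**Proposition 1.** *Consider a Poisson process on $\mathbb R^n$ with finite intensity measure $\Gamma$. Let $Z$ be the sum of its points and $R$ the dimension of their span. For every $y\in\mathbb R^n$,*
$$\mathbb E\big[e^R\,\mathbf 1\{Z=y\}\big]\le1.\tag{4}$$
*Consequently, for every integer $r\ge1$,*
$$\mathbb P(Z=y,\ R\ge r)\le e^{-r}.\tag{5}$$
*Equality holds in (5) if and only if the restriction of $\Gamma$ to $\mathbb R^n\setminus\{0\}$ is $\delta_{v_1}+\dots+\delta_{v_r}$, for linearly independent vectors $v_1,\dots,v_r$ with sum $y$.*

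*Proof.* Points at the origin affect neither $Z$ nor $R$, so we assume $\Gamma(\{0\})=0$.

*Step 1: the inequality.* First let $\Gamma=\sum_{i\le m}\lambda_i\delta_{v_i}$. Take any finite non-empty set of solutions of $\sum_iK_iv_i=y$, and on it define $q(K)=e^{R(K)}P_\lambda(K)/C$, where $C$ is the normalizing constant. Then $\mathbb{KL}(q\,\Vert\,P_\lambda)=\mathbb E_qR-\log C$, so $C\le1$ by Lemma 2. Exhausting the solution set proves (4).

For countably many atoms, restrict to the event that only the first $m$ atoms occur and let $m\to\infty$. If $\Gamma$ has a non-atomic part of mass $c$, then $Z=y$ has probability zero given that some point comes from this part. Its only effect is thus to multiply the left-hand sides of (4) and (5) by $e^{-c}$. This proves (4), and hence (5).

For the measures in the statement, $Z=y$ holds exactly when all $r$ counts equal one, which has probability $e^{-r}$. From now on we assume equality in (5) and prove the converse.

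*Step 2: first-order conditions.* By Step 1, $\Gamma$ is purely atomic. The derivative of the probability in (5) with respect to the mass of an atom $v$ must vanish. This derivative is the probability that the event holds after adding one point at $v$, minus $e^{-r}$. Hence $\mathbb P(Z=y-v)\ge e^{-r}$ for every atom $v$, and so there are finitely many atoms.

Write $\Gamma=\sum_{i\le m}\lambda_i\delta_{v_i}$, with the $v_i$ distinct and non-zero and all $\lambda_i>0$. Let $q$ be $P_\lambda$ conditioned on the event in (5). By (4), $R=r$ almost surely under $q$. Applying (5) with rates $\lambda_ie^{x_i}$ gives
$$\log\mathbb E_qe^{\langle x,K\rangle}\le\sum_i\lambda_i(e^{x_i}-1)\qquad\text{for all }x\in\mathbb R^m.\tag{6}$$
Both sides vanish at $x=0$. Expanding there shows that $\mathbb E_qK=\lambda$ and $\operatorname{Var}_q\langle x,K\rangle\le\sum_i\lambda_ix_i^2$.

*Step 3: an upper bound on the variances.* Let $\Sigma=\sum_i\lambda_iv_iv_i^\top$ and $g_{ij}=v_i^\top\Sigma^{-1}v_j$, with the inverse taken on the span of the atoms. Then
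$$\sum_j\lambda_jg_{ij}^2=g_{ii},\qquad\sum_i\lambda_ig_{ii}=\operatorname{rank}\Sigma\ge r.$$
Define $x^{(i)}_j=\delta_{ij}-\lambda_ig_{ij}$. Since $\sum_jK_jv_j=y$ under $q$, the variable $\langle x^{(i)},K\rangle$ differs from $K_i$ by a constant. Step 2 gives
$$\operatorname{Var}_qK_i\le\sum_j\lambda_j\big(x^{(i)}_j\big)^2=\lambda_i(1-\lambda_ig_{ii}).\tag{7}$$

*Step 4: a matching lower bound.* Fix any basis rule and put $\mu_i=q(i\in B(K))$. For a large integer $t$, let $q_t$ be $q$ conditioned on $\sum_jK_j\le t$. Poisson tail bounds give
$$\mathbb{KL}(q_t\,\Vert\,P_\lambda)=r-\log q\Big(\sum_jK_j\le t\Big)=r+o(t^{-2}).$$
Apply (3) to $q_t$ with $L_i=t^2$ for one index $i$, and let all other $L_j\to\infty$. For $K_i\le t$ we have
$$\sum_{0\le j<K_i}\log(1-j/t^2)\ge-\frac{K_i(K_i-1)}{2(t^2-t)}.$$
Subtract $r$ from both sides of (3), multiply by $2t^2$, and let $t\to\infty$. This gives
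$$0\ge(\lambda_i-\mu_i)\lambda_i-\mathbb E_q[K_i(K_i-1)],$$
which rearranges to
$$\operatorname{Var}_qK_i\ge\lambda_i(1-\mu_i).\tag{8}$$

By (7) and (8), $\mu_i\ge\lambda_ig_{ii}$ for every $i$. But $\sum_i\mu_i=r\le\sum_i\lambda_ig_{ii}$. Thus (7) and (8) are equalities, and $\mu_i=\lambda_ig_{ii}$ for every basis rule. For a given $i$, we may choose a rule that includes $i$ whenever $K_i>0$. Therefore
$$\mu_i=\lambda_ig_{ii}=q(K_i>0),\qquad\operatorname{Var}_qK_i=\lambda_i(1-\mu_i).\tag{9}$$
Since $q(K_i>0)\le\lambda_i$, we have $g_{ii}\le1$. For $j\ne i$ the atoms are distinct, so $g_{ii}+g_{jj}-2g_{ij}>0$, and hence $g_{ij}<1$.

*Step 5: the counts are deterministic.* Suppose $\mu_i<1$ for some $i$. Cauchy–Schwarz gives $\operatorname{Var}_qK_i\ge\lambda_i^2(1-\mu_i)/\mu_i$, so (9) implies $\lambda_i\le\mu_i$. Thus $K_i$ is Bernoulli with mean $b=\lambda_i=\mu_i\in(0,1)$, and $g_{ii}=1$.

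Along the line $x=tx^{(i)}$, the two sides of (6) agree to second order at $t=0$, because (7) is an equality. Since (6) holds for both signs of $t$, they also agree to third order. Comparing second and third derivatives gives
$$b(1-b)=b(1-b)^2+b^2\sum_{j\ne i}\lambda_jg_{ij}^2,$$
$$b(1-b)(1-2b)=b(1-b)^3-b^3\sum_{j\ne i}\lambda_jg_{ij}^3.$$
Both sums therefore equal $1-b$, so $\sum_{j\ne i}\lambda_jg_{ij}^2(1-g_{ij})=0$. As $g_{ij}<1$, this forces $g_{ij}=0$ for all $j\ne i$. Then $1-b=0$, a contradiction.

Hence every $\mu_i$ equals one. It follows that $m=r$, that the atoms are linearly independent, and, by (9), that $K=\lambda$ almost surely under $q$. The $\lambda_i$ are thus positive integers, and
$$e^{-r}=\prod_{i=1}^r\frac{e^{-\lambda_i}\lambda_i^{\lambda_i}}{\lambda_i!}.$$
The sequence $e^{-j}j^j/j!$ is strictly decreasing for $j\ge1$, so all $\lambda_i=1$ and $y=\sum_iv_i$. ∎

### 3.2 The Optimal Priors

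Our main result uses two assumptions.

**Assumption 1.** *The labels are noiseless, i.e. $p(\mathcal D\mid\theta)=\mathbf 1\{Z(\theta)=y\}$. Moreover, $y\ne0$ and some network interpolates the data.*

**Assumption 2.** *The family $\Pi$ consists of the Poisson priors $\pi_\Lambda$ for all finite measures $\Lambda$ on neurons.*

Under Assumption 1, $\Theta^*$ is the set of interpolants. For each fixed prior, $p_\pi(\mathcal D)$ is the limit as $\sigma\to0$ of $(2\pi\sigma^2)^{n/2}$ times the marginal likelihood under Gaussian noise of variance $\sigma^2$. We assume nothing about the inputs or the activation function, and smallest interpolants need not be unique.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\max_{\pi\in\Pi}\ \log p_\pi(\mathcal D)=-k.$$
*A prior $\pi_\Lambda$ attains the maximum if and only if there is a smallest interpolant, with output vectors $v_1,\dots,v_k$, such that:*

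*(A) $\Lambda(\{\omega:v(\omega)=v_j\})=1$ for every $j=1,\dots,k$.*

*(B) $\Lambda(\{\omega:v(\omega)\notin\{0,v_1,\dots,v_k\}\})=0$.*

*In that case, a network drawn from the posterior almost surely has exactly one neuron with output vector $v_j$ for each $j$, and all its other neurons vanish on the training inputs.*

*More generally, if $\pi\in\Pi$ satisfies $\log p_\pi(\mathcal D)\ge-k-\delta$, then $\mathbb E_{\theta\sim\pi(\cdot\mid\mathcal D)}\big[e^{R(\theta)-k}\big]\le e^\delta$.*

*Proof.* Every interpolant has $R(\theta)\ge k$. Indeed, $y$ is a linear combination of $R(\theta)$ of its output vectors, and the coefficients can be absorbed into the output weights to give an interpolant of width $R(\theta)$. In particular, the output vectors of a smallest interpolant are linearly independent.

It follows that $p_{\pi_\Lambda}(\mathcal D)=\mathbb P(Z=y,\ R\ge k)$. Proposition 1, applied to the image of $\Lambda$ under $v$, gives the maximal value and conditions (A) and (B). Under these conditions, linear independence shows that $Z=y$ holds exactly when each $v_j$ is drawn once, which gives the statement about the posterior. The last claim follows by dividing (4) by $e^kp_\pi(\mathcal D)$. ∎

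The learned prior takes one smallest network and repeats each of its neurons an independent $\mathrm{Poisson}(1)$ number of times. Conditioning on the data undoes this resampling. The prior and posterior therefore differ, in contrast with the unrestricted case: the KL divergence from the posterior to the prior is exactly $k$.

The optimal posterior never mixes two networks that the training inputs distinguish neuron by neuron. If the output vector of a neuron determines the function it computes, the posterior predictive is that of a single network. If, in addition, the labels come from a network that is the unique smallest interpolant, empirical Bayes recovers it exactly.

Large ensembles can come close to the optimum. Let $k$ be even, let $\mathcal C$ consist of the multiples of the $2k$ vectors $e_j\pm e_0$ in $\mathbb R^{k+1}$, and let $y=e_1+\dots+e_k$. Giving each of these vectors rate $1/2$ produces a posterior that is uniform on $\binom k{k/2}$ smallest interpolants. Its marginal likelihood is
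$$e^{-k}2^{-k}\binom k{k/2}\sim e^{-k}\sqrt{2/(\pi k)}.$$
An argument that lost any constant factor per neuron could not rule out such ensembles.

### 3.3 Fixed Width

We now drop Assumption 2 and fix the width $N\ge k$. The marginal likelihood depends only on the law $G$ of the output vector of one neuron, and we write it as $p(G)$.

Let $M=N-k+1$. Given a smallest interpolant with output vectors $v_1,\dots,v_k$ in any order, we can fill the spare positions by splitting its first neuron into $M$ equal parts. This suggests the law
$$G=\frac MN\,\delta_{v_1/M}+\frac1N\sum_{j=2}^k\delta_{v_j},\tag{10}$$
whose marginal likelihood is
$$c_{N,k}=\frac{N!}{M!}\frac{M^M}{N^N}=\prod_{j=M+1}^N\Big(1-\frac1j\Big)^{j-1}\ge e^{1-k}.$$

**Proposition 2.** *Under Assumption 1, for every $N\ge k$,*
$$e^{1-k}\le\sup_Gp(G)\le\sqrt N\,e^{1-k}.$$
*There is an $N_0(k)$, depending only on $k$, such that if $N=k$ or $N\ge N_0(k)$, the supremum equals $c_{N,k}$ and is attained exactly by the laws (10).*

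*Proof.* The lower bound comes from (10). A Poisson process with intensity $NG$ has exactly $N$ points with probability $e^{-N}N^N/N!$. Thus (5) gives
$$p(G)\le e^{-k}N!\,e^N/N^N\le\sqrt N\,e^{1-k}.$$
For $N=k$ the middle term is $c_{k,k}$, and the equality case of Proposition 1 gives (10). The case $k=1$ is immediate, since a sum of i.i.d. vectors is constant only if the vectors are. It remains to treat $k\ge2$ and large $N$.

Let $Z_{N-1}$ be the sum of $N-1$ draws from $G$. Call $G$ *critical* if it is purely atomic, $p(G)\ge c_{N,k}$, and
$$\mathbb P(Z_{N-1}=y-v)=p(G)\quad\text{for every atom }v.\tag{11}$$
Condition (11) says that the derivative of $p((1-t)G+t\delta_v)$ vanishes at $t=0$.

Non-atomic parts contribute nothing to $p$. Hence, if some law has $p>c_{N,k}$, so does a finitely supported one, and maximizing over its support produces a critical law with $p>c_{N,k}$. Every global maximizer is also critical. It therefore suffices to show that, for large $N$, every critical law has the form (10).

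Suppose otherwise, and take a sequence of counterexamples with $k$ fixed and $N\to\infty$. The data and the activation function may vary along the sequence, and we pass to subsequences freely.

By (11), each law has at most $e^{k-1}$ atoms. Call the heaviest one $z_0$ and the others $z_1,\dots,z_m$, where we may take $m$ constant. Let $K_i$ count the draws of $z_i$ and put $u_i=z_i-z_0$. The network interpolates exactly when $K$ belongs to
$$\mathcal K_N=\Big\{K\in\mathbb Z_{\ge0}^m:\sum_iK_iu_i=y-Nz_0\Big\}.$$
For such $K$, the vectors $\{u_i:K_i>0\}$ have rank at least $k-1$. Otherwise $y$ would lie in the span of fewer than $k$ atoms.

The rates $NG(\{z_i\})$, $i\ge1$, are bounded. To see this, condition on the positions and values of all draws outside $\{z_0,z_i\}$. Then $K_i$ is binomial with success probability at most $1/2$, and at most one of its values gives an interpolant. If $NG(\{z_i\})\to\infty$, its conditional variance diverges in probability, so $p(G)\to0$. This contradicts $p(G)\ge e^{1-k}$.

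We may thus assume that the rates converge to some $\lambda\in[0,\infty)^m$, and that the indicators of $\mathcal K_N$ converge pointwise to that of a set $\mathcal K$. The counts of $N$ draws, and those of $N-1$ draws, converge in total variation to $P_\lambda$, where zero rates are now allowed. So $P_\lambda(\mathcal K)\ge e^{1-k}$.

Let $\bar u_i$ be the image of the $i$-th coordinate vector $e_i$ in $\mathbb R^m/\operatorname{span}(\mathcal K-\mathcal K)$. The sum $\sum_iK_i\bar u_i$ is constant on $\mathcal K$. Finitely many differences span $\operatorname{span}(\mathcal K-\mathcal K)$, so for large $N$ there is a linear map sending $\bar u_i$ to $u_i$. Consequently the $\bar u_i$ are distinct and non-zero, and every $K\in\mathcal K$ has rank at least $k-1$ with respect to them.

Proposition 1 with $r=k-1$ now shows that $\lambda=\mathbf 1_I$ for a set $I$ of size $k-1$, that $\{\bar u_i\}_{i\in I}$ is linearly independent, and that $\mathbf 1_I\in\mathcal K$.

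Suppose there is an index $j\notin I$. Passing to the limit in (11) gives $P_\lambda(K+e_j\in\mathcal K)\ge e^{1-k}$. By linear independence, at most one $K$ supported on $I$ has this property, and its probability is $e^{1-k}/\prod_iK_i!$. So $K=\mathbf 1_J$ for some $J\subset I$, and the rank condition forces $|I\setminus J|\le1$. But then $\bar u_j=\sum_{i\in I\setminus J}\bar u_i$ is either zero or another $\bar u_i$, which is impossible.

For large $N$, the law $G$ therefore has exactly $k$ atoms, and $y=Mz_0+z_1+\dots+z_{k-1}$. These atoms are linearly independent by minimality of $k$, so $p(G)$ is the multinomial probability of the counts $(M,1,\dots,1)$. This is at least $c_{N,k}$ only when the masses are $(M,1,\dots,1)/N$. Hence $G$ has the form (10), a contradiction. ∎

### 3.4 Gaussian Noise

With noise, many weak neurons can fit the labels through the law of large numbers, and the selection criterion changes. For $z\in\operatorname{span}\mathcal C$, define
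$$\|z\|_{\mathcal C}=\inf\Big\{\sum_j\|v_j\|:\ z=\sum_jv_j,\ v_j\in\mathcal C\Big\},$$
where the sums are finite. This is a norm that agrees with $\|\cdot\|$ on $\mathcal C$. It measures the $\ell_1$ size of the output weights after each feature is normalized on the training inputs.

**Proposition 3.** *Let $0\ne y\in\operatorname{span}\mathcal C$ and $p(\mathcal D\mid\theta)=\exp(-\|Z(\theta)-y\|^2/2\sigma^2)$ for a fixed $\sigma>0$. As $N\to\infty$,*
$$\sup_{|\Lambda|\le N}p_{\pi_\Lambda}(\mathcal D)=1-\frac{\|y\|_{\mathcal C}^2+o(1)}{2\sigma^2N}.$$
*For any sequence of such priors attaining this expansion, $\sum_j\|v(\omega_j)\|\to\|y\|_{\mathcal C}$ in posterior probability.*

*Proof.* Write $y=\sum_jv_j$ with non-zero $v_j\in\mathcal C$, and let $A=\sum_j\|v_j\|$. Give the output vector $Av_j/(N\|v_j\|)$ the rate $N\|v_j\|/A$. Then $\mathbb EZ=y$ and $\mathbb E\|Z-y\|^2=A^2/N$. The inequality $e^{-u}\ge1-u$ gives the lower bound on the supremum.

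For the upper bound, take priors with $|\Lambda|\le N$ whose marginal likelihoods tend to one, and let $\Gamma$ be the intensity of their output vectors. Then $Z\to y$ in probability. The modulus of the characteristic function of $Z$ is $\exp(-\int(1-\cos\langle\xi,v\rangle)\,d\Gamma)$, and it tends to one uniformly on $\|\xi\|\le1$. Averaging the exponent over this ball gives $\int\min(1,\|v\|^2)\,d\Gamma\to0$.

We can therefore choose $\varepsilon\to0$ slowly enough that $\Gamma(\|v\|>\varepsilon)\to0$. Let $Z'$ be the sum of the points of norm at most $\varepsilon$. Its covariance tends to zero and $Z'\to y$ in probability, so $\mathbb EZ'\to y$ and
$$V:=\mathbb E\|Z'-y\|^2=\|\mathbb EZ'-y\|^2+\int_{\|v\|\le\varepsilon}\|v\|^2\,d\Gamma\to0.$$
The fourth-moment formula for Poisson sums gives $\mathbb E\|Z'-y\|^4=O(V^2+\varepsilon^2V)=o(V)$. The event that there are no larger points is independent of $Z'$ and has probability tending to one. Using $1-e^{-u}\ge u-u^2/2$, we obtain
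$$1-p_{\pi_\Lambda}(\mathcal D)\ge(1-o(1))\frac V{2\sigma^2}.$$
Let $s=\int_{\|v\|\le\varepsilon}\|v\|\,d\Gamma$. Cauchy–Schwarz gives $NV\ge s^2$, and the triangle inequality gives $s\ge\|\mathbb EZ'\|_{\mathcal C}\to\|y\|_{\mathcal C}$. This proves the expansion.

For priors attaining it, the same inequalities force $s\to\|y\|_{\mathcal C}$. The sum of the norms of the small points has mean $s$ and variance at most $V$, so the last claim holds in prior probability. It transfers to the posterior, whose density with respect to the prior is at most $1/p_{\pi_\Lambda}(\mathcal D)\to1$. ∎

## 4 Relationship to Existing Work

**Ensembles and learned priors.** Our question comes from Loaiza-Ganem et al. (2025). Villecroze et al. (2025) pursue their suggestion experimentally, restricting the learned prior to a normalizing flow on the last layer in order to preserve diversity. Our results show that independence across neurons has the opposite effect in the noiseless setting. Poisson priors on neurons or basis functions have been studied by Wolpert et al. (2011), Coker et al. (2019) and Parhi et al. (2025). To our knowledge, the maximizers of their marginal likelihood over all intensities had not been characterized.

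**Empirical Bayes and sparsity.** The closest statistical result concerns sparse Bayesian learning (Tipping, 2001), which fits a separate Gaussian variance to each element of a finite dictionary. Wipf and Rao (2004) showed that its noiseless global optimum is achieved at a maximally sparse solution, under a general-position condition. In our setting all neurons share one unrestricted distribution, the dictionary may be continuous and degenerate, and the optimal value is finite and explicit. Discreteness of nonparametric maximum-likelihood priors is classical for mixtures (Lindsay, 1983), and i.i.d. priors on regression coefficients are studied by Mukherjee et al. (2023) and Fan et al. (2023). The construction in Proposition 3 is Maurey's sampling argument (see Barron, 1993), and related variance penalties appear in analyses of dropout (Mianjy et al., 2018). That proposition adds that no Poisson prior does asymptotically better.

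**Anti-concentration.** Fox et al. (2021, Theorem 1.8) proved that a linear form in independent $\mathrm{Bernoulli}(p)$ variables takes a given non-zero value with probability at most $1/e+o(1)$ as $p\to0$. Its Poisson limit is the case $r=1$, $y\ne0$ of (5). In higher rank, one can view a Poisson process as a fair-coin subsample of a process with twice the intensity. Odlyzko's (1988) bound on hypercube points in a subspace then gives $2^{-r}$. Proposition 1 gives the optimal bound in every rank, together with all equality cases; we are not aware of an earlier proof for $r\ge2$.

**Entropy and marginals.** The proof of Lemma 1 is a static form of isotropic stochastic localization (Eldan, 2013; Chen and Eldan, 2022). Under that process each marginal is a Wright–Fisher diffusion, and $T$ is, up to the time scale, the conditional fixation time of Kimura and Ohta (1969). Anari et al. (2018) proved the lower bound $H(S)\ge\sum_i\alpha_i\log(1/\alpha_i)$ for distributions with log-concave generating polynomials. Lemma 1 gives the reverse inequality for linearly independent sets with a fixed sum. Recent work also relates entropy to marginals for perfect matchings (OpenAI, 2026) and for affine subspaces over $\mathbb F_2$ (Wu, 2026). The field matters here: (5) fails over $\mathbb F_2$, since a Poisson count can be odd with probability close to $1/2$.

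## 5 Conclusions

Requiring neurons to be i.i.d. supplies the selection criterion that unrestricted empirical Bayes lacks. With noiseless labels, the marginal likelihood charges one nat per neuron and is maximized by a single smallest network. This restriction therefore yields model selection, while removing the diversity that ensembles use to quantify uncertainty. We conjecture that the laws (10) are the only maximizers at every fixed width $N\ge k$; the range $k<N<N_0(k)$ remains open.
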